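# SliceBlender: Tight Budget Mixing for Differentially Private Prompt Perturbation via Coupled Presampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Private prompt perturbation can be made fast by sampling the exponential mechanism offline at two budgets $\varepsilon_1<\varepsilon_2$ and choosing one sample online. The PrivBlender theorem gives a mixing probability that meets any intermediate target budget, at a cumulative privacy loss of $\varepsilon_1+\varepsilon_2$. We present SliceBlender, which improves both quantities with the same candidate distributions and constant online time. We determine the largest valid mixing probability for every vocabulary size. By coupling the two samples, we reduce the cumulative loss to $\max\{\varepsilon_2,\varepsilon_1+\varepsilon_2/2\}$, so the lower-budget sample is free whenever $\varepsilon_2\ge2\varepsilon_1$. For $k$ increasing budgets, the optimal worst-case cumulative loss is $\frac12(\varepsilon_k+\max_j(k-j+1)\varepsilon_j)$, up to an additive term depending only on $k$ and the ratios of the budgets. Finally, for $\varepsilon_1=0$, replacing the online coin by a stored threshold attains the smallest worst-case total variation error of any $\varepsilon$-DP mechanism. At the midpoint budget this is exactly half the error of PrivBlender.

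## 1 Introduction

Prompts sent to large language models often contain private information. A common defense replaces each token by a random token drawn from the exponential mechanism (McSherry & Talwar, 2007; Yue et al., 2021; Chen et al., 2023). This gives differential privacy (DP), but a direct implementation scans the vocabulary for every token once the budget is known.

PrivBlender (Anonymous, 2027) moves this work offline. It stores independent outputs $y_1,y_2$ at budgets $\varepsilon_1<\varepsilon_2$. Its main theorem states that, for a symmetric utility, releasing $y_2$ with probability

$$p_{\rm PB}=\frac{e^{\varepsilon-\varepsilon_1}-1}{\big(e^{(\varepsilon_2-\varepsilon_1)/2}-1\big)\big(e^{\varepsilon-(\varepsilon_1+\varepsilon_2)/2}+1\big)}\tag{1}$$

and $y_1$ otherwise is $\varepsilon$-DP. All releases together cost $\varepsilon_1+\varepsilon_2$. Three questions remain: (i) whether the probability (1) can be increased; (ii) whether the budgets of the stored candidates must add up; (iii) whether another selection rule can stay closer to the high-utility candidate.

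We answer all three, with the following contributions:

1. **A stronger mixing theorem.** Theorem 1 gives the optimal fixed mixing probability, which exceeds (1) at every interior target. It also lowers the cumulative loss by $\min\{\varepsilon_1,\varepsilon_2/2\}$. The second improvement is the main technical step and holds for all vocabulary sizes.
2. **The cumulative cost of many candidates.** Theorem 2 replaces the sum of the budgets by a maximum of $k$ linear expressions, and proves a lower bound with the same leading term.
3. **A minimax-optimal selection rule.** For $\varepsilon_1=0$, the default in PrivBlender's experiments, Theorem 3 gives a constant-time rule whose worst-case error no $\varepsilon$-DP mechanism can improve.

Section 2 gives background and earlier results. Section 3 states the theorems, Section 4 describes the sampler, and Section 5 compares the guarantees numerically. All proofs are in the appendices.

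## 2 Preliminaries

Let $\mathcal V$ be a public vocabulary of size $N\ge2$, and let $\pi$ be the uniform distribution on it. Inputs come from a finite set $\mathcal X$, which equals $\mathcal V$ in prompt perturbation. We write $|G|$ for the total mass of a measure $G$ and $\mathrm{TV}$ for total variation distance.

### 2.1 Differential Privacy

**Definition 1** (Differential Privacy (Dwork & Roth, 2014)). *A mechanism $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(x)\in A]\le e^\varepsilon\Pr[\mathcal M(x')\in A]$ for all $x,x'\in\mathcal X$ and all events $A$.*

All pairs of inputs are neighbors, as in PrivBlender. If the offline state is $\varepsilon$-DP and the online stage reads only that state, then any number of adaptively requested releases is jointly $\varepsilon$-DP. We call the privacy parameter of the state the *cumulative loss*.

### 2.2 Exponential Mechanism

**Definition 2** (Exponential Mechanism (McSherry & Talwar, 2007)). *Given a utility $u:\mathcal X\times\mathcal V\to\mathbb R$ and a scale $\Delta>0$, the exponential mechanism (EM) $\mathcal R^\varepsilon(x)$ outputs $y$ with probability proportional to $\exp(\varepsilon u(x,y)/(2\Delta))$.*

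We call $u$ *row-bounded* if $|u(x,y)-u(x,y')|\le\Delta$ for all $x,y,y'$. By a *symmetric utility* we mean one with $\mathcal X=\mathcal V$, $u(x,y)=u(y,x)$, and $\Delta$ equal to the sensitivity $\max|u(x,y)-u(x',y)|$. Symmetric utilities are row-bounded. Our upper bounds need only row-boundedness, and our lower bounds hold already for symmetric utilities.

For a row-bounded utility and a fixed input $x$, put

$$v(y)=\frac{u(x,y)-\min_{y'}u(x,y')}{\Delta}\in[0,1],\qquad Z_t=\mathbb E_\pi e^{tv},\qquad P_t(y)=\frac{\pi(y)e^{tv(y)}}{Z_t}.$$

Then $P_t$ is the law of $\mathcal R^{2t}(x)$. Throughout, $t_i=\varepsilon_i/2$.

### 2.3 Mixing and Multiple Release under Differential Privacy

Mixing with a data-independent output is a form of amplification by subsampling (Balle et al., 2018). Park et al. (2024) and Ghoukasian et al. (2025) find minimax-optimal private samplers for densities in a fixed interval. For the interval $[e^{-t_2},e^{t_2}]$, the weight of their linear sampler equals (1) with $\varepsilon_1=0$. Theorem 3 does better on the EM because no single EM density spans this whole interval. Its converse uses an averaging argument of the same type as theirs. Input-dependent mixing weights have been used for private prediction by Flemings et al. (2024).

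Correlated releases that cost only the largest budget are known for additive noise (Koufogiannis et al., 2016; Andersson et al., 2025) and randomized response (Pan, 2024). Wang et al. (2026) treat geometric noise and subset mechanisms. These works make each lower-budget release a post-processing of a higher-budget one, which also protects every subset of releases. We bound the loss of all candidates together. Theorem 2(iii) shows that for general EMs even this loss can exceed the largest budget.

The following elementary bound appears inside the proof of Lemma 1 of PrivBlender, where it is relaxed before use. A related vocabulary-dependent analysis of a single EM is due to Weggenmann & Kerschbaum (2018).

**Lemma 1.** *For a row-bounded utility and every $y$,*
$$b(t):=\frac1{1+(N-1)e^t}\le P_t(y)\le\frac{e^t}{e^t+N-1}=:a(t).$$

Indeed, $1/P_t(y)=1+\sum_{y'\ne y}e^{t(v(y')-v(y))}$, and each term of the sum lies in $[e^{-t},e^t]$. We abbreviate $a_i=a(t_i)$ and $b_i=b(t_i)$.

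## 3 Privacy Amplification by Mixing Coupled EM Outputs

The law of one online release depends only on the marginal laws of the candidates. Their joint law can therefore be chosen to reduce the cumulative loss.

**Theorem 1** (Main Theorem). *Let $0\le\varepsilon_1<\varepsilon_2$. For every row-bounded utility there is an offline sampler of pairs $(y_1,y_2)$, with $y_i$ distributed exactly as $\mathcal R^{\varepsilon_i}(x)$, such that:*

*(i) For every $\varepsilon\in[\varepsilon_1,\varepsilon_2]$, releasing $y_2$ with probability*
$$p_N=\min\left\{1,\ \frac{e^\varepsilon b_1-a_1}{a_2-a_1+e^\varepsilon(b_1-b_2)}\right\}$$
*and $y_1$ otherwise is $\varepsilon$-DP. If $\varepsilon_1<\varepsilon<\varepsilon_2$, then $p_N>p_{\rm PB}$. For every $N$, some symmetric utility allows no larger probability.*

*(ii) The pair $(y_1,y_2)$ is $\max\{\varepsilon_2,\ \varepsilon_1+\varepsilon_2/2\}$-DP.*

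The proof is in Appendix B. The coupling is necessary for (ii), since the worst-case loss of an independent pair tends to $\varepsilon_1+\varepsilon_2$ as $N\to\infty$. When $\varepsilon_2\ge2\varepsilon_1$, part (ii) is the best bound that is independent of $N$, since the worst-case loss of $y_2$ alone tends to $\varepsilon_2$.

The next theorem allows any number of candidates. For $k=2$, its lower bound shows that the other branch of (ii) is also tight, up to an additive constant for each fixed ratio $\varepsilon_2/\varepsilon_1$.

**Theorem 2** (Multiple Candidates). *Let $k\ge2$ and $0\le\varepsilon_1<\dots<\varepsilon_k$, and put*
$$\Phi=\tfrac12\Big(\varepsilon_k+\max_{1\le j\le k}(k-j+1)\,\varepsilon_j\Big).$$

*(i) The mixture of the $\mathcal R^{\varepsilon_i}$ with fixed weights $w_i$ is $\varepsilon$-DP for all row-bounded utilities if and only if $\sum_iw_ia_i\le e^\varepsilon\sum_iw_ib_i$.*

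*(ii) For every row-bounded utility there is a $(\Phi+(k-1)\ln3)$-DP sampler of $(y_1,\dots,y_k)$ with $y_i$ distributed exactly as $\mathcal R^{\varepsilon_i}(x)$.*

*(iii) Suppose $\varepsilon_{i+1}\ge\gamma\varepsilon_i$ for all $i$, where $\gamma>1$. For some symmetric utility, every sampler with these marginals has privacy loss at least*
$$\Phi-1-2k\Big(1+\frac{\gamma}{(\gamma-1)^2}\Big)\ln(6k+1).$$

The proof is in Appendix C. As an example, the budgets $\varepsilon/k,\dots,\varepsilon/2,\varepsilon$ cost at most $\varepsilon+(k-1)\ln3$, while composition charges more than $\varepsilon\ln k$.

Since $p_N\to p_{\rm PB}$ as $N\to\infty$, a fixed coin cannot improve on (1) uniformly in $N$. A threshold stored with the candidates avoids this limit. We measure its quality by the total variation distance between the release and $\mathcal R^{\varepsilon_2}(x)$, which bounds the expected loss in every $[0,1]$-valued score.

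**Theorem 3** (Optimal Selection). *Let $\varepsilon_1=0<\varepsilon_2$, and put*
$$\mathcal E^\star(\varepsilon)=\frac{(e^{\varepsilon_2/2}-e^{\varepsilon/2})^2}{(e^{\varepsilon_2/2}-1)(e^{\varepsilon_2/4}+e^{\varepsilon/2})^2}.$$
*For every row-bounded utility there is an offline sampler of triples $(y_1,y_2,\tau)$ such that:*

*(i) For every $\varepsilon\in[0,\varepsilon_2]$, releasing $y_2$ if $\tau\le\varepsilon$ and $y_1$ otherwise is $\varepsilon$-DP. On every input, the release is within total variation distance $\mathcal E^\star(\varepsilon)$ of $\mathcal R^{\varepsilon_2}(x)$.*

*(ii) The triple is $(\varepsilon_2+4e^{-\varepsilon_2/2})$-DP.*

*Conversely, for every $\varepsilon\in[0,\varepsilon_2]$ and $\mathcal E<\mathcal E^\star(\varepsilon)$, there is a symmetric utility for which every $\varepsilon$-DP mechanism is at distance more than $\mathcal E$ from $\mathcal R^{\varepsilon_2}(x)$ on some input $x$.*

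The proof is in Appendix D. There we also show that the worst-case distance of PrivBlender is $\mathcal E_{\rm PB}=(1-p_{\rm PB})\tanh(\varepsilon_2/8)$. The ratio $\mathcal E^\star/\mathcal E_{\rm PB}$ is below $1$ on $(0,\varepsilon_2)$, equals $1/2$ at $\varepsilon_2/2$, and tends to $0$ as $\varepsilon\to\varepsilon_2$. This gain concerns the worst case and need not hold on each input. It costs the extra term $4e^{-\varepsilon_2/2}$ in the cumulative bound.

## 4 SliceBlender for Prompt Perturbation

The sampler for Theorems 1 and 2 combines three known ideas: slice sampling (Neal, 2003), maximal coupling (Lindvall, 1992), and separating an input-independent component, as in the privacy blanket (Balle et al., 2019). The coupling is applied to the slices, and the tokens are drawn afterwards.

**Slicing.** For $z\in[0,1]$, let $\mathcal V_z=\{y:v(y)\ge z\}$ and $m(z)=\pi(\mathcal V_z)$. Let $\nu_t$ have a unit atom at $0$ and density $te^{tz}$ on $(0,1]$, so that $\nu_t([0,z])=e^{tz}$. Define
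$$\mu_t(dz)=m(z)\,\nu_t(dz)/Z_t.$$
Draw $z\sim\mu_t$ and then $y$ uniformly from $\mathcal V_z$. The density of $y$ with respect to $\pi$ is $\nu_t([0,v(y)])/Z_t$, so $y\sim P_t$.

**Coupling.** Let $D_i^+$ and $D_i^-$ be the positive and negative parts of $\nu_{t_{i+1}}/Z_{t_{i+1}}-\nu_{t_i}/Z_{t_i}$. Put $d_i=\int m\,dD_i^-=\int m\,dD_i^+$. Draw $z_1\sim\mu_{t_1}$ and $y_1$ uniformly from $\mathcal V_{z_1}$. For $i=1,\dots,k-1$:

- With probability $\frac{dD_i^-}{d(\nu_{t_i}/Z_{t_i})}(z_i)$, *move*: draw a fresh $z_{i+1}\sim mD_i^+/d_i$ and a fresh uniform $y_{i+1}\in\mathcal V_{z_{i+1}}$.
- Otherwise, set $(z_{i+1},y_{i+1})=(z_i,y_i)$.

Since $\mu_{t_i}-mD_i^-+mD_i^+=\mu_{t_{i+1}}$, induction shows that $z_i\sim\mu_{t_i}$ and that $y_i$ is uniform on $\mathcal V_{z_i}$ given $z_i$. Hence $y_i\sim P_{t_i}$.

**Padding.** With probability $1/Z_{t_k}\ge e^{-t_k}$, all slices are $0$ and the candidates are copies of one uniform token. On an independently thinned part of this event, of probability exactly $e^{-t_k}$, replace the tuple by a draw from a public distribution $\Lambda$ with uniform marginals. Lemma 2 specifies $\Lambda$. Only the tokens are stored.

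**Efficiency.** Partition $[0,1]$ into $\{0\}$ and intervals, cutting at the values of $v$ and at the single sign change of each $D_i^+-D_i^-$ (Appendix A.2). The chain can be run on these $O(N+k)$ cells, whose masses are explicit. This leaves $d_i$ and $|D_i^\pm|$ unchanged, so the same proofs apply. For fixed $k$, each input token needs $O(N\log N)$ arithmetic operations offline and $O(1)$ online.

**Existing mechanisms.** SanText (Yue et al., 2021) has a symmetric utility. CusText (Chen et al., 2023) has a row-bounded utility within each group, so our guarantees hold within groups, with $N$ the group size.

**Other utilities.** The upper-bound proofs also work for any public base distribution $\pi$ of full support. Uniform draws become draws from $\pi$, conditioned on the slice, and $N$ becomes $1/\min_y\pi(y)$ in $p_N$. An arbitrary utility of sensitivity $\Delta$ is the sum of $u_0(y)=\min_xu(x,y)$ and a row-bounded utility. Its EM can therefore serve as the top candidate, provided the lower candidates share the base $\pi\propto e^{t_ku_0/\Delta}$.

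## 5 Numerical Comparison

Table 1 evaluates the formulas above; we ran no language-model experiments. The two larger budget sets are those of Section 5.5 of PrivBlender, with independent candidates charged by composition. A candidate at budget $0$ is drawn independently at no cost and is not counted in $k$.

Table 1: Comparison on guarantees. Triples denote $(\varepsilon_1,\varepsilon,\varepsilon_2)$.

| Quantity | Setting | PrivBlender | SliceBlender |
|---|---|---|---|
| Mixing probability | $(0,8,22)$, $N=20$ | 0.047 | 0.993 |
| Mixing probability | $(0,8,22)$, $N=30{,}522$ | 0.047 | 0.128 |
| Cumulative bound | $\{8,16\}$ | 24 | 16 |
| Cumulative bound | $\{0,8,16,24\}$ | 48 | 30.2 |
| Cumulative bound | $\{0,8,12,16,20,24\}$ | 80 | 40.4 |
| Worst-case distance | $(0,8,16)$ | 0.482 | 0.241 |

In the last row, our cumulative bound is below $16.002$. The clipping sampler of Park et al. (2024), calibrated to $[e^{-t_2},e^{t_2}]$, has the same density floor as PrivBlender. By the second bound in (6) below, its worst-case distance in that row exceeds $0.47$.

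## 6 Conclusion

Budget mixing can use a larger mixing probability and a smaller cumulative budget without changing the distribution of any candidate. With a stored threshold, it also attains the minimax error among all private mechanisms. Some shared structure is necessary for a fixed coin: if two mechanisms have disjoint output sets, their mixture retains the full privacy loss of each. It remains open to close the additive gap in Theorem 2, and to decide whether the extra term in Theorem 3(ii) can be removed.

## A Proofs and Analyses

### A.1 Padding

**Lemma 2.** *Let $\Gamma'_x$ and $\Lambda_0$ be distributions, let $G$ be a measure of mass $W$, and let $0<\beta<1$. Suppose $\beta\Lambda_0\le\Gamma'_x\le G$ for all $x$. Put*
$$\Lambda=\frac{G-\beta\Lambda_0}{W-\beta},\qquad \Gamma_x=\Gamma'_x-\beta\Lambda_0+\beta\Lambda.$$
*Then $x\mapsto\Gamma_x$ is $\ln(W/\beta)$-DP. A statistic with law $\pi$ under both $\Lambda_0$ and $G/W$ has the same law under $\Gamma_x$ as under $\Gamma'_x$.*

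*Proof.* We have $\beta\Lambda\le\Gamma_x\le G-\beta\Lambda_0+\beta\Lambda=W\Lambda$, which proves privacy. The statistic also has law $\pi$ under $\Lambda$, so exchanging $\beta\Lambda_0$ for $\beta\Lambda$ preserves its law. □

For $J\subseteq\{1,\dots,k-1\}$, cut $\{1,\dots,k\}$ into blocks after each index in $J$. Let $\Lambda_J$ be the law of a tuple that repeats one independent uniform token in each block. In Appendices B and C, $\Gamma'_x$ is the law of the tuple before padding. Section 4 shows that $\Gamma'_x\ge e^{-t_k}\Lambda_\emptyset$, so we take $\Lambda_0=\Lambda_\emptyset$ and $\beta=e^{-t_k}$. It remains to bound $\Gamma'_x$ above by a nonnegative combination $G$ of the $\Lambda_J$.

### A.2 The Cost of One Move

Fix consecutive parameters $s=t_i<t=t_{i+1}$, and drop the index $i$. Put
$$h=t-s,\qquad \rho=Z_t/Z_s,\qquad \theta=(\ln\rho)/h,\qquad \ell=e^{s\theta}/Z_s.$$
The function $r\mapsto\ln Z_r$ is convex, vanishes at $0$, and has slopes in $[0,1]$. Hence $\theta\in[0,1]$ and $\ln Z_s\le s\theta$, so $\ell\ge1$.

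**Lemma 3.** *If $d>0$, then*
$$\text{(a)}\quad \frac{|D^-|\,|D^+|}{d}\le\max\{e^t,e^{2s}\}-e^s,\qquad\qquad \text{(b)}\quad\frac{|D^-|}{d}\le2\ell.$$

*Proof.* Since $d>0$, the score $v$ is not constant, and $\rho>1$. The atom at $0$ belongs to $D^-$ and has mass $(\rho-1)/Z_t$. For $z>0$, the density of $\nu_t/Z_t$ exceeds that of $\nu_s/Z_s$ exactly when $e^{hz}>s\rho/t$. Define $c$ by $e^{hc}=\max\{1,s\rho/t\}$. Then $0\le c\le\theta$, the measure $D^-$ lives on $[0,c]$, and $D^+$ lives on $(c,1]$.

(a) We have $|D^-|=e^{sc}(\rho-e^{hc})/Z_t$. Since $m(0)=1$, also $d\ge(\rho-1)/Z_t$. Thus $|D^-|/d\le e^{sc}$. Using $Z_t\ge\rho\ge e^{hc}$,
$$|D^+|=\frac{e^t-e^{tc}-\rho(e^s-e^{sc})}{Z_t}\le\frac{e^t-e^{s+hc}}{Z_t}\le e^s\big(e^{h(1-c)}-1\big).$$
With $r=\max\{h,s\}$, the product of the two bounds is at most
$$e^se^{rc}\big(e^{r(1-c)}-1\big)=e^s(e^r-e^{rc})\le e^{s+r}-e^s.$$
Finally, $s+r=\max\{t,2s\}$.

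(b) If $c=0$, then $|D^-|=d$ and the claim follows from $\ell\ge1$. Suppose $c>0$, so that $e^{h(c-\theta)}=s/t$. Write
$$f(z)=e^{sz}/Z_s=\ell e^{s(z-\theta)},\qquad \varphi(z)=\frac{e^{sz}}{Z_s}-\frac{e^{tz}}{Z_t}=f(z)\big(1-e^{h(z-\theta)}\big).$$
Then $|D^-|=\varphi(c)=\ell g$, where $g=e^{s(c-\theta)}h/t\le h/t$.

Let $\chi(z)=(D^-+D^+)([0,z])$. It equals $\varphi(z)$ for $z\le c$ and $2\varphi(c)-\varphi(z)$ for $z>c$. We check that $\chi\ge gf$ on $[0,1]$.

- For $z\le c$, we have $\chi(z)/f(z)\ge1-s/t\ge g$.
- For $c<z\le\theta$, we have $\chi(z)\ge\ell g\ge gf(z)$.
- For $z=\theta+\xi$ with $\xi>0$, we have $\chi(z)/f(z)\ge ge^{-s\xi}+e^{h\xi}-1\ge g+(h-gs)\xi\ge g$.

By Fubini's theorem, $2d=\mathbb E_\pi\chi(v)\ge g\,\mathbb E_\pi f(v)=g$. Therefore $|D^-|/d\le2\ell$. □

### A.3 Reduction to Symmetric Utilities

Our lower bounds use finite families of score vectors $v_x:\mathcal Y\to[0,1]$, $x\in\mathcal X$, with $\Delta=1$ and with the value $1$ attained. To make such a family symmetric, set $\mathcal V_M=\mathcal X\sqcup(\mathcal Y\times\{1,\dots,M\})$. Define $u(x,(y,l))=u((y,l),x)=v_x(y)$, and $u=0$ elsewhere. This utility is symmetric and has sensitivity $1$.

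**Lemma 4.** *Suppose that for arbitrarily large $M$, the instance $\mathcal V_M$ admits an $\varepsilon$-DP sampler whose marginals are EMs at given budgets. Then so does the original family. The same holds for $\varepsilon$-DP mechanisms within distance $\mathcal E$ of a given EM on all inputs.*

*Proof.* Restrict the inputs to $\mathcal X$. Map each output $(y,l)$ to $y$, and map outputs in $\mathcal X$ to a fixed element of $\mathcal Y$. This preserves privacy and does not increase distances. As $M\to\infty$, the image of each EM converges to the corresponding EM of the original family. By compactness, a subsequence of the resulting mechanisms converges. The DP inequalities and the conditions on marginals or distances pass to the limit. □

We will also use a direct consequence of Definition 1. If $x\mapsto\Gamma_x$ is $\varepsilon$-DP on a finite space, its pointwise envelopes $\overline\Gamma=\max_x\Gamma_x$ and $\underline\Gamma=\min_x\Gamma_x$ satisfy
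$$|\overline\Gamma|\le e^\varepsilon|\underline\Gamma|.\tag{2}$$

## B Proof of Theorem 1

*Part (i).* By Lemma 1, a mixture with weights $w_i$ has every output probability in $[\sum_iw_ib_i,\sum_iw_ia_i]$. It is therefore $\varepsilon$-DP if
$$\sum_iw_ia_i\le e^\varepsilon\sum_iw_ib_i.\tag{3}$$

For necessity, fix a token $y_0$. Let $u(x,y)=-1$ if exactly one of $x,y$ equals $y_0$, and $u(x,y)=0$ otherwise. This utility is symmetric. Under it, $P_t(y_0)=a(t)$ on input $y_0$ and $P_t(y_0)=b(t)$ on every other input. So (3) is necessary. Since $a(t)/b(t)\to e^{2t}$ as $N\to\infty$, this example also proves the two remarks after Theorem 1.

For weights $(1-p,p)$, condition (3) is equivalent to $p\le p_N$. The value $p_{\rm PB}$ gives equality in (3) when $a_i,b_i$ are replaced by $e^{t_i}/N,e^{-t_i}/N$. Now $a_i\le e^{t_i}/N$ and $b_i\ge e^{-t_i}/N$, strictly for $i=2$. At an interior target we have $0<p_{\rm PB}<1$, so (3) is strict at $p_{\rm PB}$. Hence $p_N>p_{\rm PB}$.

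*Part (ii).* Put $W=\max\{e^{t_2},e^{2t_1}\}$. On the event of no move, $y_1=y_2$. Since $P_{t_1}\le e^{t_1}\pi$, this part of $\Gamma'_x$ is at most $e^{t_1}\Lambda_\emptyset$.

The part with a move is zero if $d=0$. Otherwise its density with respect to $\Lambda_{\{1\}}=\pi\otimes\pi$ is
$$\frac{D^-([0,v(y_1)])\,D^+([0,v(y_2)])}{d}\le W-e^{t_1},$$
by Lemma 3(a). Thus
$$\Gamma'_x\le G:=e^{t_1}\Lambda_\emptyset+(W-e^{t_1})\Lambda_{\{1\}},\qquad |G|=W.$$
Lemma 2 preserves both marginals and gives privacy loss $t_2+\ln W=\max\{\varepsilon_2,\varepsilon_1+\varepsilon_2/2\}$. □

## C Proof of Theorem 2

Part (i) is condition (3), proved above for any number of weights. Put $H=\max_j(k-j+1)t_j$, so that $\Phi=t_k+H$.

### C.1 Upper Bound

Let $\Gamma'_{x,J}$ be the part of $\Gamma'_x$ on which the moves occur exactly at the steps in $J$. We may assume $d_i>0$ for $i\in J$, since otherwise this part is zero.

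The chain satisfies $\Pr[z_i\in dz,\text{ move at }i]=m(z)D_i^-(dz)$ and $\Pr[\text{move at }j]=d_j$. Given a move at $j$, its future is independent of its past. Consider a block that starts after a move at $j$. Given the earlier blocks, it has its slice in $dz$ and ends with a move at $i$ with probability at most $m(z)D_i^-(dz)/d_j$. For the first block there is no denominator. For the last block, $D_i^-$ is replaced by $\nu_{t_k}/Z_{t_k}$.

Given the slices, the block tokens are independent, and each has density at most $1/m(z)$ with respect to $\pi$. Integrating over the slices, and then using Lemma 3(b) and $\ell_i\ge1$, gives
$$\Gamma'_{x,J}\le\frac{e^{t_k}}{Z_{t_k}}\prod_{i\in J}\frac{|D_i^-|}{d_i}\;\Lambda_J\le2^{|J|}e^{F}\Lambda_J,\tag{4}$$
where
$$F=t_k-\ln Z_{t_k}+\sum_{i=1}^{k-1}\big(t_i\theta_i-\ln Z_{t_i}\big).$$

Set $t_0=0$ and $\theta_0=(\ln Z_{t_1})/t_1$, with $\theta_0=0$ if $t_1=0$. Then $\ln Z_{t_i}=\sum_{l<i}\theta_l(t_{l+1}-t_l)$, so $F$ is an affine function of $(\theta_0,\dots,\theta_{k-1})$. By convexity of $\ln Z_r$, this vector lies in the simplex $0\le\theta_0\le\dots\le\theta_{k-1}\le1$.

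The vertices of the simplex are $\theta_l=\mathbf 1\{l\ge j\}$ for $j=0,\dots,k$. At vertex $j$, the expression for $\ln Z_{t_i}$ equals $\max\{t_i-t_j,0\}$, and $F=(k-j+1)t_j$. Hence $F\le H$.

Summing (4) gives $\Gamma'_x\le G:=e^H\sum_J2^{|J|}\Lambda_J$, and $|G|=3^{k-1}e^H$. Lemma 2 proves (ii). □

### C.2 Lower Bound

We use a packing argument in the style of Hardt & Talwar (2010). Put
$$L=\ln(6k+1),\qquad B=2L\Big(1+\frac{\gamma}{(\gamma-1)^2}\Big).$$
We build a family of score vectors on $N$ tokens and let $N\to\infty$. Let $\Gamma_x$ be any sampler with the required marginals on this family.

*Lower envelope.* For each token $y$, include the score that is $0$ at $y$ and $1$ elsewhere. This input shows that $\underline\Gamma(y_k=y)\le b(t_k)$. Hence $|\underline\Gamma|\le Nb(t_k)=(1+o(1))e^{-t_k}$.

*Upper envelope.* We add inputs so that
$$|\overline\Gamma|\ge(1/2-o(1))\,e^{H-kB}.\tag{5}$$
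Choose $j$ attaining $H$. Put $n=k-j+1$ and $r_i=t_{j+i-1}$ for $1\le i\le n$, so that $H=nr_1$. If $r_1\le B$, then (5) follows from $|\overline\Gamma|\ge1$. Suppose $r_1>B$.

Define scores $\sigma_1<\dots<\sigma_n=1$ and masses $\alpha_1>\dots>\alpha_n$ by
$$\sigma_{i+1}-\sigma_i=\frac{2L}{r_{i+1}-r_i},\qquad \alpha_1=e^{L-r_1\sigma_1},\qquad \alpha_{i+1}=\alpha_i\,e^{-(\sigma_{i+1}-\sigma_i)(r_i+r_{i+1})/2}.$$
Since $r_{i+1}-r_i\ge(\gamma-1)\gamma^{i-1}r_1$, we have $r_1(1-\sigma_1)\le B-2L$. Thus $\sigma_1>0$ and $\alpha_1\le e^{B-L-r_1}<1/(6k+1)$. Choose disjoint token sets $A_i$ of sizes $\lfloor\alpha_iN\rfloor$. Give $A_i$ the score $\sigma_i$ and all other tokens the score $0$. Include every permutation of this score vector as an input.

At parameter $r$, the limiting unnormalized weight of $A_l$ is $\omega_l(r)=\alpha_le^{r\sigma_l}$. The ratio $\omega_{l+1}(r)/\omega_l(r)$ is at most $e^{-L}$ for $r\le r_l$ and at least $e^L$ for $r\ge r_{l+1}$. Therefore
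$$\omega_l(r_i)\le e^{-L|l-i|}\omega_i(r_i),\qquad \omega_i(r_i)\ge\omega_1(r_i)\ge e^L.$$
The tokens of score $0$ have total weight at most $1$. So the limit of $1-P_{r_i}(A_i)$ is at most $2/(e^L-1)+e^{-L}<1/(2k)$.

For large $N$, a union bound shows that the event $\{y_{j+i-1}\in A_i\text{ for all }i\}$ has probability at least $1/2$ on this input. Its $\overline\Gamma$-mass is thus at least $1/2$, and the same holds for every permuted event. A fixed tuple lies in a uniformly permuted event with probability at most
$$\frac{\prod_i|A_i|}{N(N-1)\cdots(N-n+1)}\le(1+o(1))\,e^{n(B-r_1)}.$$
Averaging over permutations proves (5).

By (2), the privacy loss is at least $\Phi-kB-\ln2-o(1)$. This exceeds $\Phi-kB-1$ for large $N$. Lemma 4 transfers the latter bound to a symmetric utility, proving (iii). □

## D Proof and Interpretation of Theorem 3

Write $t=t_2$, $T=e^t$, $R=\sqrt T$ and $w=e^{\varepsilon/2}\in[1,T]$. Define
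$$\eta=\Big(\frac{R+1}{R+w}\Big)^2,\qquad U=e^\varepsilon\eta.$$
As $\varepsilon$ goes from $0$ to $\varepsilon_2$, $\eta$ decreases from $1$ to $1/T$ and $U$ increases from $1$ to $T$. Direct substitution gives
$$\sqrt U-1=R(1-\sqrt\eta),\qquad \mathcal E^\star=\frac{(R-\sqrt U)^2}{T-1}=\frac{(R\sqrt\eta-1)^2}{T-1}.$$

*Construction.* Fix an input and let $Z=Z_t\in[1,T)$. With probability $1/Z$, output $(y,y,0)$ with $y\sim\pi$; call this distribution $\Lambda_0$. If $Z=1$, there is no other case, and every release has law $\pi=P_t$. If $Z>1$, define
$$q(\varepsilon)=\min\Big\{1,\ \frac{(U-1)Z}{T-Z},\ \frac{(1-\eta)Z}{Z-1}\Big\}.$$
This function is nondecreasing and Lipschitz, with $q(0)=0$ and $q(\varepsilon_2)=1$. With the remaining probability $1-1/Z$, draw independently $y_1\sim\pi$, $y_2$ with $\pi$-density $(e^{tv}-1)/(Z-1)$, and $\tau$ with distribution function $q$.

The release at budget $\varepsilon$ then has law $Q=(1-q)\pi+qP_t$. The padding applied in part (ii) will preserve this law.

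*Part (i).* The $\pi$-density of $P_t$ lies in $[1/Z,T/Z]$. By the choice of $q$, the density of $Q$ lies in $[\eta,U]$. This interval also contains the density $1$ of the case $Z=1$. So the release is $\varepsilon$-DP.

Bounding the convex function $\xi\mapsto(\xi-Z)_+$ by its chord on $[1,T]$ gives
$$\mathrm{TV}(\pi,P_t)=\frac{\mathbb E_\pi(e^{tv}-Z)_+}{Z}\le\frac{(T-Z)(Z-1)}{(T-1)Z},$$
with equality when $v$ takes only the values $0$ and $1$. Moreover, $\mathrm{TV}(Q,P_t)=(1-q)\mathrm{TV}(\pi,P_t)$, which is zero if $q=1$. If the second or third term defines $q$, it is at most
$$\frac{T+U-UZ-T/Z}{T-1}\qquad\text{or}\qquad\frac{\eta T+1-\eta Z-T/Z}{T-1},$$
respectively. By the AM–GM inequality, both are at most $\mathcal E^\star$. Equality holds at $Z=\sqrt{T/U}$ and $Z=\sqrt{T/\eta}$, respectively.

*Part (ii).* The second component of the triple has density at most $(T-1)q'(\tau)/Z$ with respect to $\pi\otimes\pi\otimes d\tau$. Put $\alpha=(Z-1)/(T-1)$ and, for $\varepsilon>0$,
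$$\kappa=\frac{1-\eta}{U-1}=\frac{1+\sqrt\eta}{R(1+\sqrt U)}\ \ge\ \frac{\sqrt\eta}{R\sqrt U}=\frac{-\eta'}{U'}.$$
Almost everywhere, $q'$ is the derivative of a term attaining the minimum. For the first term it is zero. For the other two:

- If the second term attains it, then $\alpha/(1-\alpha)\le\kappa$. Hence $(T-1)q'/Z=U'/(1-\alpha)\le(1+\kappa)U'$.
- If the third term attains it, then $1/\alpha\le(1+\kappa)/\kappa$. Hence $(T-1)q'/Z=-\eta'/\alpha\le(1+\kappa)U'$.

The law of the triple therefore lies between $\Lambda_0/T$ and
$$G=\Lambda_0+\pi\otimes\pi\otimes(1+\kappa)U'\,d\tau.$$
Since $\kappa\,dU\le(4/R)\,d\sqrt U$ and $\sqrt U\in[1,R]$, we have $|G|\le T+4$. Under both $\Lambda_0$ and $G/|G|$, the release at each budget has law $\pi$. Padding by Lemma 2, with $\beta=1/T$, preserves all release laws and gives privacy loss at most $\ln(T(T+4))\le\varepsilon_2+4/T$.

*Converse.* Take as inputs all nonempty proper subsets $A$ of $N$ tokens, with scores $\mathbf 1_A$. Let $A\mapsto Q_A$ be $\varepsilon$-DP. For $|A|=\alpha N$, we have $Z=1+\alpha(T-1)$, $P_t(A)=\alpha T/Z$ and $P_t(A^c)=(1-\alpha)/Z$.

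Over all sets of this size, the average of $Q_A(A)$ is at most $\alpha|\overline Q|$, and the average of $Q_A(A^c)$ is at least $(1-\alpha)|\underline Q|$. The worst-case distance is thus at least each of
$$\alpha\big(T/Z-|\overline Q|\big)\qquad\text{and}\qquad(1-\alpha)\big(|\underline Q|-1/Z\big).\tag{6}$$

By (2) and $U=e^\varepsilon\eta$, either $|\overline Q|\le U$ or $|\underline Q|\ge\eta$. Substituting $U$ and $\eta$ in (6) gives exactly the two expressions in part (i). Their maximizers $\sqrt{T/U}$ and $\sqrt{T/\eta}$ lie in $[1,T]$, and the available values of $Z$ become dense in this interval as $N\to\infty$. So the worst-case distance is at least $\mathcal E^\star-o(1)$, uniformly over $Q$. Lemma 4 completes the proof. □

*Interpretation.* The supremum of $\mathrm{TV}(\pi,P_t)$ over vocabularies and utilities is $(R-1)/(R+1)=\tanh(\varepsilon_2/8)$, approached by $\{0,1\}$-valued scores with $Z\to R$. For $\varepsilon_1=0$, equation (1) gives $1-p_{\rm PB}=(T^2-w^2)/((T-1)(T+w^2))$. Hence, for $0<\varepsilon<\varepsilon_2$,
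$$\frac{\mathcal E^\star}{\mathcal E_{\rm PB}}=\frac{(R+1)(T-w)(T+w^2)}{(R-1)(T+w)(R+w)^2}=1-\frac{2R(w-1)(R^3+w^2)}{(R-1)(T+w)(R+w)^2}<1.$$
This ratio equals $1/2$ at $w=R$ and tends to $0$ as $w\to T$, as stated in Section 3.
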